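# Causal mediation analysis under weak overlap: minimax rates and the price of unknown propensity scores

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how accurately natural direct and indirect effects can be estimated when the weights in the efficient score have bounded moments but need not be bounded. We assume selection on observables and a bounded outcome. The treatment weights have bounded moments of order $1/(1-A)$, and the weights that also involve the mediator have bounded moments of order $1/(1-B)$, where $0<B\le A\le1$. The outcome regressions and the propensity scores lie in known classes of log-cardinality $n\kappa$ and $n\varepsilon$. In the worst case over such classes, the minimax error is of order $n^{-1/2}+\min(\kappa,\varepsilon)^A$ for the total effect. For natural effects it is $n^{-1/2}+\min(\kappa,\varepsilon)^B+\min(\kappa^B,\varepsilon)^A$, up to a logarithmic factor when $\kappa<\varepsilon<\kappa^B\log n$. With unrestricted propensity scores, the two overlap exponents therefore multiply. In particular, a bounded efficiency bound and outcome regressions known up to one bit can leave natural effects with the rate $n^{-1/4}$, although the total effect is root-$n$ estimable. For a treatment administered over $J$ periods, the corresponding rate is $n^{-1/2^J}$.

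## 1 Introduction

Natural direct and indirect effects split the effect of a treatment into a part transmitted by a mediator and a remainder, see Robins and Greenland (1992) and Pearl (2001). Tchetgen Tchetgen and Shpitser (2012) derived their efficient score. Farbmacher, Huber, Lafférs, Langen, and Spindler (2022) rewrote it in terms of two outcome regressions and two propensity scores and combined it with the double machine learning of Chernozhukov et al. (2018). This permits root-$n$ inference with many covariates and with vector-valued mediators.

That theory, like later work such as Xu, Liu, and Liu (2022), requires bounded weights. The requirement is most restrictive in the high-dimensional problems for which the methods are designed, see D'Amour et al. (2021). In their own application, Farbmacher et al. trim 893 or 136 of 7,061 observations, depending on the score. Recent work on mediation offers diagnostics for the problem (Chatton et al., 2026) or changes the estimand (He and Zhang, 2026). We ask what can be learned about the original, untrimmed effects when the weights only have bounded moments.

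We answer this question for bounded outcomes and correctly specified model classes of arbitrary form. Let $\kappa$ and $\varepsilon$ be the log-cardinalities of the outcome and propensity classes divided by $n$. Let $A$ and $B$ measure overlap in the treatment and in the mediator, with the value 1 for bounded weights and $1/2$ for bounded second moments. In the worst case over classes, the minimax error for natural effects is of order

$$n^{-1/2}+\min(\kappa,\varepsilon)^B+\min(\kappa^B,\varepsilon)^A. \tag{1}$$

Our upper and lower bounds agree up to constants if $\varepsilon\le\kappa$ or $\varepsilon\ge\kappa^B\log n$, and up to a factor $(\log n)^A$ otherwise. For the total effect, the rate is $n^{-1/2}+\min(\kappa,\varepsilon)^A$.

Outcome models and propensity models are thus interchangeable for the total effect, but not for natural effects. Apart from the term $n^{-1/2}$, propensity models alone give $\varepsilon^B$, whereas outcome models alone give $\kappa^{AB}$. The exponents also multiply across the periods of a time-varying treatment. The table shows the worst-case rates when the weights have bounded second moments, so that the efficiency bound is bounded, and the outcome classes have bounded size.

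| Parameter | Known propensity scores | Unrestricted propensity scores |
|---|---|---|
| Total effect | $n^{-1/2}$ | $n^{-1/2}$ |
| Natural direct or indirect effect | $n^{-1/2}$ | $n^{-1/4}$ |
| Mean outcome under $J$ periods of treatment | $n^{-1/2}$ | $n^{-1/2^J}$ |

For a single treatment without a mediator, weak overlap has been studied by Khan and Tamer (2010), Ma and Wang (2020), Mou et al. (2023), and Dorn (2025), among others. Under strict overlap, one good model is known to remove the first-order estimation error. See Athey, Imbens, and Wager (2018), Hirshberg and Wager (2021), and Gu et al. (2026) for outcome models, and Wang and Shah (2024) for a sparse logistic propensity score. Our estimators build on these ideas and on the sequential balancing of Viviano and Bradic (2021). The main new step in the upper bound is a duality argument that tracks how many moments data-dependent weights lose from one stage to the next.

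Robins and Ritov (1997) showed that knowing the propensity score matters when the outcome regression is unrestricted. Here it matters when the outcome regressions are almost known. The closest precedents are in offline reinforcement learning. Foster et al. (2022) and Jia et al. (2024) use hidden types of states to show that bounded weights and a correct value function class do not ensure polynomial sample complexity. Our lower bound adapts that device. We show that with unbounded weights it changes the rate of convergence after only two stages, and we find the exponent.

Section 2 defines the effects and Section 3 states the assumptions. Section 4 gives the estimators and their error bounds. Section 5 gives the lower bounds. Section 6 treats time-varying treatments, and Section 7 concludes.

## 2 Definition of direct and indirect effects

We observe $n\ge3$ independent copies of $(Y,M,D,X)$. The treatment $D$ is binary and the outcome $Y$ lies in $[0,1]$. The covariates $X$ and the mediator $M$ may have any dimension and may be discrete or continuous. Write $Z=(M,X)$ and $I_d=1\{D=d\}$.

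Let $M(e)$ and $Y(d,m)$ denote potential mediators and outcomes, and put $\Psi_{de}=E[Y(d,M(e))]$. The total, natural direct, and natural indirect effects are

$$\Delta=\Psi_{11}-\Psi_{00},\qquad \theta(d)=\Psi_{1d}-\Psi_{0d},\qquad \delta(d)=\Psi_{d1}-\Psi_{d0}.$$

## 3 Assumptions and identification

Let $p_d(X)=\Pr(D=d\mid X)$ and $p_d(Z)=\Pr(D=d\mid Z)$ be the propensity scores. The outcome regressions are

$$\mu_d(Z)=E[Y\mid D=d,Z],\qquad \omega_{de}(X)=E[\mu_d(Z)\mid D=e,X].$$

**Assumption 1 (selection on observables):** For all $d,e,m$, we have $\{Y(d,m),M(e)\}\perp D\mid X$ and $Y(d,m)\perp M\mid D,X$. Moreover, $p_d(Z)>0$ almost surely.

Then $\Psi_{de}=E[\omega_{de}(X)]$, see Imai, Keele, and Yamamoto (2010). For $e=1-d$, the efficient score in the form of Farbmacher et al. (2022) is

$$I_d\,\alpha_d\,(Y-\mu_d)+I_e\,w_e\,(\mu_d-\omega_{de})+\omega_{de},$$

with weights

$$w_e=\frac1{p_e(X)},\qquad \alpha_d=w_e\,\frac{p_e(Z)}{p_d(Z)}.$$

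**Assumption 2 (weak overlap):** For given $L\ge1$ and $1<q_2\le q_1\le\infty$, and for $d\in\{0,1\}$,

$$\|I_dw_d\|_{q_1}\le L,\qquad \|I_d\alpha_d\|_{q_2}\le L.$$

We call $A=1-1/q_1$ and $B=1-1/q_2$ the overlap exponents. The ordering $q_2\le q_1$ is no restriction, by Jensen's inequality and $E[\alpha_d\mid D=d,X]=w_d$. Strict overlap gives $A=B=1$. If $B\ge1/2$, the efficient score has variance at most $2L^2+1$.

**Assumption 3 (model classes):** We are given finite classes $\mathcal F_1,\Pi_1$ of functions of $X$ and $\mathcal F_2,\Pi_2$ of functions of $Z$, all with values in $[0,1]$, such that

$$\log|\mathcal F_j|\le n\kappa,\qquad \log|\Pi_j|\le n\varepsilon,\qquad \kappa,\varepsilon\in[2/n,1].$$

The functions $\omega_{de}$, $\mu_d$, $p_0(X)$, and $p_0(Z)$ are within $n^{-2}$ in supremum norm of members of $\mathcal F_1$, $\mathcal F_2$, $\Pi_1$, and $\Pi_2$, respectively. One of $\kappa,\varepsilon$ may instead be $\infty$, meaning that the corresponding functions are unrestricted.

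The tolerance allows infinite classes to be replaced by nets. For example, $s$-sparse linear or logit models with bounded coefficients and $p$ bounded regressors have nets of log-cardinality $O(s\log(np))$. The usual $L^2$ learning rates for the classes are $\sqrt\kappa$ and $\sqrt\varepsilon$.

## 4 Estimation of the counterfactuals with sample splitting

By symmetry, it suffices to estimate $\Psi_{10}$ and $\Psi_{00}$. For $\Psi_{10}$, abbreviate $\mu=\mu_1$, $\omega=\omega_{10}$, $w=w_0$, and $\alpha=\alpha_1$. For $\Psi_{00}$, use $\mu=\mu_0$ and $\omega=\omega_{00}$ instead.

Both algorithms split the sample into parts of equal size $N$. We write $E_N$ for the average over the last part and $\|a\|_{r,N}=(E_N|a|^r)^{1/r}$, with the maximum norm for $r=\infty$.

The first algorithm uses only the outcome classes. We state it for a chain of $J$ regressions

$$g_j=E[g_{j+1}\mid Z_j,T_j=1],\qquad g_{J+1}=Y,$$

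with group indicators $T_j$, exponents $A_j$, and target $E[g_1]$. For $\Psi_{10}$ we have $J=2$ and

$$(Z_1,T_1,g_1,A_1)=(X,I_0,\omega,A),\qquad (Z_2,T_2,g_2,A_2)=(Z,I_1,\mu,B).$$

For $\Psi_{00}$ we have $J=1$ and keep only the first tuple. For $0\le j\le J$, set

$$\beta_j=A_1\cdots A_j,\qquad r_j=1/(1-\beta_j),\qquad u_j=\kappa^{A_{j+1}\cdots A_J},$$

where empty products equal one.

**Algorithm 1: Estimation based on outcome models**

1. Split the sample into $J+1$ parts and put $\hat g_{J+1}=Y$.
2. For $j=J,\dots,1$, use part $j$ to regress $\hat g_{j+1}$ on $Z_j$ among units with $T_j=1$, by least squares over $\mathcal F_j$. Call the fit $\hat g_j$.
3. On the last part, put $a_0=1$. For $j=1,\dots,J$ and vectors $a\in\mathbb R^N$ that vanish where $T_j=0$, define the imbalance
$$\mathrm{Imb}_j(a)=\max_{f\in\mathcal F_j}\Big\{\big|E_N[(a_{j-1}-a)(f-\hat g_j)]\big|-\frac{u_0}{u_j}E_N[T_j(f-\hat g_j)^2]\Big\}.$$
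For $j<J$, let $a_j$ minimize $\mathrm{Imb}_j(a)$ subject to $\|a\|_{r_j,N}\le(2L)^j$. Let $a_J$ minimize $\mathrm{Imb}_J(a)+N^{-1/2}\|a\|_{2,N}$.
4. Return $E_N\big[\hat g_1+\sum_{j=1}^Ja_j(\hat g_{j+1}-\hat g_j)\big]$.

The second algorithm trims estimated weights and then removes their first-order error. Write $\pi_1^*=p_0(X)$ and $\pi_2^*=p_0(Z)$. Denote the squared Hellinger distance by

$$h(\pi,\pi')=(\sqrt\pi-\sqrt{\pi'})^2+(\sqrt{1-\pi}-\sqrt{1-\pi'})^2.$$

The algorithm has two versions for $\Psi_{10}$ and one for $\Psi_{00}$. Put $\bar A=B$ in version (a) and $\bar A=A$ in versions (b) and (c).

**Algorithm 2: Estimation based on propensity models**

1. Split the sample into three parts. On part 1, compute the progressive mixture estimate $\hat\pi_j$ of $\pi_j^*$. That is, clip the members of $\Pi_j$ to $[n^{-2},1-n^{-2}]$, give them a uniform prior, and average the posterior means after $0,1,\dots,N$ observations.
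2. With $H=32L\varepsilon^{\bar A-1}$, define
$$\hat w=\frac{1\{\hat\pi_1\ge1/H\}}{\hat\pi_1},\qquad \gamma_1=-\hat w,\qquad \gamma_2=\frac{\hat w\,1\{\hat w\le H(1-\hat\pi_2)\}}{1-\hat\pi_2},\qquad \hat\alpha=\gamma_2\hat\pi_2.$$
Let $\hat v_j=\hat\pi_j(1-\hat\pi_j)$. For $\pi\in\Pi_j$, let $s_{j\pi}$ be $(\pi-\hat\pi_j)/\hat v_j$ clipped to $[-1,1]$, and put $c_{j\pi}=\gamma_j\hat v_js_{j\pi}$.
3. Given statistics $V=(V_\pi)_{\pi\in\Pi_j}$ with averages $\bar V_\pi$ over part 2, let $\tilde g\in[0,1]^N$ minimize
$$\max_{\pi\in\Pi_j}\Big\{\big|E_N[c_{j\pi}\tilde g]-\bar V_\pi\big|-500H\,E_N[h(\pi,\hat\pi_j)]\Big\}.$$
Define the correction $\mathcal C_j(V)=E_N[\gamma_j(I_0-\hat\pi_j)\tilde g]$.
4. Return one of the following.
   - (a) For $\Psi_{10}$: $\;E_N[I_1\hat\alpha Y]+\mathcal C_1(I_1\hat\alpha c_{1\pi}Y)+\mathcal C_2(I_1\hat\alpha s_{2\pi}Y)$.
   - (b) For $\Psi_{10}$: $\;E_N[I_0\hat w\hat\mu+b(Y-\hat\mu)]+\mathcal C_1(I_0\hat wc_{1\pi}\hat\mu)$. Here $\hat\mu$ is the least squares fit over $\mathcal F_2$ on part 1. The vector $b$ is computed like $a_2$ in Algorithm 1, with $I_0\hat w$ in place of $a_1$ and $\kappa^{B-1}$ in place of $u_0/u_2$.
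   - (c) For $\Psi_{00}$: $\;E_N[I_0\hat wY]+\mathcal C_1(I_0\hat wc_{1\pi}Y)$.

For $\Psi_{10}$, use Algorithm 2(a) if $\varepsilon\le\kappa$, Algorithm 2(b) if $\kappa<\varepsilon<\kappa^B$, and Algorithm 1 otherwise. For $\Psi_{00}$, use Algorithm 2(c) if $\varepsilon\le\kappa$ and Algorithm 1 otherwise. The effects are estimated by taking differences.

**Theorem 1**
*Under Assumptions 1–3, there is a constant $C$ depending only on $L,q_1,q_2$ such that*

$$E|\hat\Delta-\Delta|\le C\big\{n^{-1/2}+\min(\kappa,\varepsilon)^A\big\}$$

*and, for $d\in\{0,1\}$,*

$$E|\hat\theta(d)-\theta(d)|+E|\hat\delta(d)-\delta(d)|\le C\big\{n^{-1/2}+\min(\kappa,\varepsilon)^B+\min(\kappa^B,\varepsilon)^A\big\}.$$

Appendix A.2 contains the proof.

By Markov's inequality, these bounds yield uniformly valid confidence intervals with lengths of the same order. Under strict overlap they reduce to $n^{-1/2}+\min(\kappa,\varepsilon)$. In the setting of Assumption 3, this improves on the product term $\sqrt{\kappa\varepsilon}$ of double machine learning.

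## 5 Optimality of the rates

**Theorem 2**
*Let $L\ge50$. There is a constant $c>0$ with the following property. For each effect and all $n,\kappa,\varepsilon$, there are a finite sample space and classes as in Assumption 3 on which every estimator, under some law satisfying Assumptions 1–3, errs by at least $c\ell_n$ with probability at least $1/4$. For $\Delta$,*

$$\ell_n=n^{-1/2}+\min(\kappa,\varepsilon)^A.$$

*For $\theta(d)$ and $\delta(d)$,*

$$\ell_n=n^{-1/2}+\min(\kappa,\varepsilon)^B+\min(\kappa^B,\varepsilon/\log n)^A.$$

*The outcome can be taken binary and the mediator three-valued.*

Appendix A.3 contains the proof.

The exponents multiply for the following reason. The regression $\mu$ may be unknown on a mediator value that has probability $\kappa$ among the treated. Assumption 2 allows this value to have probability $\kappa^B$ among the controls. These controls may in turn form a fixed share of all controls in a stratum with population probability $\kappa^{AB}$. They are unrepresentative of that stratum, and their true weights are small. An analyst who cannot learn the propensity score cannot tell which controls are representative, so the uncertainty about $\mu$ spreads to the whole stratum.

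**Corollary 1**
*Let $q_1=q_2=q$, $L\ge50$, and $\kappa=2/n$, and leave the propensity scores unrestricted. In the worst case over outcome classes, the minimax rates under Assumptions 1–3 are*

$$n^{-\min\{1/2,\;1-1/q\}}\ \text{ for }\Delta,\qquad n^{-\min\{1/2,\;(1-1/q)^2\}}\ \text{ for }\theta(d)\text{ and }\delta(d).$$

*Root-$n$ estimation is therefore guaranteed for the total effect exactly when $q\ge2$, and for natural effects exactly when $q\ge2+\sqrt2$.*

In the laws that prove this lower bound, all outcome regressions are known up to a single sign.

The loss persists when the propensity scores can be learned. For $q=2$, $\kappa=2/n$, and $\varepsilon=n^{-3/4}$, they are estimable at rate $n^{-3/8}$, well above the customary $n^{-1/4}$ requirement. Yet the minimax rate for natural effects is also $n^{-3/8}$, up to a factor $\sqrt{\log n}$. No choice of score removes this first-order dependence on the propensity error.

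## 6 Application to time-varying treatments

Let $D_1,\dots,D_J$ be binary treatments, $Z_j$ the history preceding $D_j$, and $Y\in[0,1]$ the outcome. Put $T_j=D_1\cdots D_j$ and define $g_j$ as in Section 4. Under sequential selection on observables, $E[g_1]$ is the mean outcome under sustained treatment.

Let $e_j=\Pr(D_j=1\mid Z_j)>0$ and $W_j=T_j/(e_1\cdots e_j)$. We assume

$$\|W_j\|_{q_j}\le L,\qquad q_1\ge\dots\ge q_J>1, \tag{2}$$

and put $A_j=1-1/q_j$. The ordering is again no restriction, because $W_j$ is a martingale.

**Theorem 3**
*Let $n>J$. Assume (2), and let each $g_j$ be within $n^{-2}$ in supremum norm of a known class $\mathcal F_j$ of $[0,1]$-valued functions with $\log|\mathcal F_j|\le n\kappa$, where $\kappa\in[2/n,1]$. Leave the $e_j$ otherwise unrestricted. Then Algorithm 1 has expected absolute error at most*

$$C\big(n^{-1/2}+\kappa^{A_1\cdots A_J}\big).$$

*If $L\ge(J+1)2^{J+2}$, this order is minimax optimal in the worst case over classes. The constants depend only on $J$, $L$, and the $q_j$.*

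Appendix A.4 contains the proof.

If all $q_j$ equal 2 and $\kappa=2/n$, the rate is $n^{-1/2^J}$. With known propensity scores, the sample mean of $W_JY$ has expected error at most $Ln^{-1/2}$.

## 7 Conclusion

Under weak overlap, the efficiency bound does not describe the difficulty of mediation analysis. For correctly specified classes, the worst-case rate is (1), up to the logarithm in Theorem 2. Propensity models can improve the rate for natural effects even when the outcome regressions are nearly known. The trimming level $H$ in Algorithm 2 attains these rates without changing the estimand.

Several questions remain open. We have not closed the logarithmic gap or derived limiting distributions. Our estimators use the moment orders and optimize over entire model classes, so they are neither adaptive nor, in general, computationally efficient. We also do not know whether the exponents multiply when the mediator is binary.

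## References

Athey, S., G. W. Imbens, and S. Wager (2018): "Approximate residual balancing: debiased inference of average treatment effects in high dimensions," *Journal of the Royal Statistical Society B*, 80.

Chatton, A., G. Lefebvre, M. E. Schnitzer, and D. Talbot (2026): "The positivity assumption in causal mediation analyses? Checked!" arXiv:2607.25072.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): "Double/debiased machine learning for treatment and structural parameters," *Econometrics Journal*, 21.

D'Amour, A., P. Ding, A. Feller, L. Lei, and J. Sekhon (2021): "Overlap in observational studies with high-dimensional covariates," *Journal of Econometrics*, 221.

Dorn, J. (2025): "How much weak overlap can doubly robust t-statistics handle?" arXiv preprint.

Farbmacher, H., M. Huber, L. Lafférs, H. Langen, and M. Spindler (2022): "Causal mediation analysis with double machine learning," *Econometrics Journal*, 25. Sample sizes are quoted from the arXiv version.

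Foster, D. J., A. Krishnamurthy, D. Simchi-Levi, and Y. Xu (2022): "Offline reinforcement learning: fundamental barriers for value function approximation," *Conference on Learning Theory*.

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026): "Optimally taming biases in black-box models for efficient semiparametric estimation," arXiv:2606.06368.

Györfi, L., M. Kohler, A. Krzyżak, and H. Walk (2002): *A Distribution-Free Theory of Nonparametric Regression*, Springer.

Han, T. S., and S. Verdú (1993): "Approximation theory of output statistics," *IEEE Transactions on Information Theory*, 39.

He, Q., and B. Zhang (2026): "Dealing with positivity violations in mediation analysis via weighted controlled effects, with application to assessing immune correlates of protection in antigen-experienced participants," arXiv:2604.06407.

Hirshberg, D. A., and S. Wager (2021): "Augmented minimax linear estimation," *Annals of Statistics*, 49.

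Imai, K., L. Keele, and T. Yamamoto (2010): "Identification, inference and sensitivity analysis for causal mediation effects," *Statistical Science*, 25.

Jia, Z., A. Rakhlin, A. Sekhari, and C.-Y. Wei (2024): "Offline reinforcement learning: role of state aggregation and trajectory data," *Conference on Learning Theory*.

Khan, S., and E. Tamer (2010): "Irregular identification, support conditions, and inverse weight estimation," *Econometrica*, 78.

Liang, T., A. Rakhlin, and K. Sridharan (2015): "Learning with square loss: localization through offset Rademacher complexity," *Conference on Learning Theory*.

Ma, X., and J. Wang (2020): "Robust inference using inverse probability weighting," *Journal of the American Statistical Association*, 115.

Meir, R., and T. Zhang (2003): "Generalization error bounds for Bayesian mixture algorithms," *Journal of Machine Learning Research*, 4.

Mou, W., P. Ding, M. J. Wainwright, and P. L. Bartlett (2023): "Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency," arXiv preprint.

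Pearl, J. (2001): "Direct and indirect effects," *Uncertainty in Artificial Intelligence*, 17.

Robins, J. M., and S. Greenland (1992): "Identifiability and exchangeability for direct and indirect effects," *Epidemiology*, 3.

Robins, J. M., and Y. Ritov (1997): "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models," *Statistics in Medicine*, 16.

Tchetgen Tchetgen, E. J., and I. Shpitser (2012): "Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis," *Annals of Statistics*, 40.

Viviano, D., and J. Bradic (2021): "Dynamic covariate balancing: estimating treatment effects over time," arXiv preprint.

Wang, Y., and R. D. Shah (2024): "Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders," *Annals of Statistics*, 52.

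Xu, S., L. Liu, and Z. Liu (2022): "DeepMed: semiparametric causal mediation analysis with debiased deep learning," arXiv:2210.04389.

Yang, Y. (2000): "Mixing strategies for density estimation," *Annals of Statistics*, 28.

# Appendix

## A Proofs

We write $\lesssim$ for inequality up to constants depending on $L$, $J$, and the moment orders. Note that $1/N\lesssim\min(\kappa,\varepsilon)$.

### A.1 Auxiliary results

Let $W\ge0$ satisfy $\|W\|_q\le L$, and put $a=1-1/q$. For $g\in[0,1]$ and $u\in(0,1]$, the inequalities of Hölder and Markov give

$$E[Wg]\le L\,(E[1\{W>0\}g])^a,\qquad E[W1\{W>Lu^{a-1}\}]\le Lu^a. \tag{3}$$

For $b\in\mathbb R^N$, comparison of norms gives

$$N^{-1/2}\|b\|_{2,N}\le N^{-\min(1/2,\,a)}\|b\|_{q,N}. \tag{4}$$

We use three published facts.

- **Least squares.** With bounded responses and a finite class $\mathcal F$ of bounded functions, the expected squared $L^2$ error of least squares is at most a constant times the smallest squared $L^2$ error in $\mathcal F$, plus $O(\log(2|\mathcal F|)/N)$ (Györfi et al., 2002, Theorem 7.1).
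- **Progressive mixtures.** The expected Kullback–Leibler loss of the progressive mixture is at most the smallest loss in the class plus $\log|\Pi|/(N+1)$ (Yang, 2000). Our best clipped member has loss at most $8n^{-2}$, and $h$ is bounded by this loss. Hence $E[h(\pi_j^*,\hat\pi_j)]\lesssim\varepsilon$.
- **Contraction.** Let $\sigma_i$ be independent uniform signs, and suppose $|f_i(\nu)-f_i(\nu')|\le|k_i(\nu)-k_i(\nu')|$ for all $i,\nu,\nu'$. Then $E\sup_\nu\{K(\nu)+\sum\sigma_if_i(\nu)\}\le E\sup_\nu\{K(\nu)+\sum\sigma_ik_i(\nu)\}$ for any function $K$ (Meir and Zhang, 2003).

The next two lemmas are offset inequalities in the spirit of Liang, Rakhlin, and Sridharan (2015).

**Lemma 1.** *Let $U_1,\dots,U_k$ be functions of one observation with $|U_i|\le H$ and $EU_i^2\le Hs_i$. For $0<c\le1$,*

$$E\max_i\big(|E_NU_i-EU_i|-cs_i\big)_+\lesssim\frac{H\log(2k)}{cN}.$$

*In particular, if $0\le U_i\le2$, then $E\max_i(EU_i-2E_NU_i)_+\lesssim\log(2k)/N$.*

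*Proof.* By Bernstein's inequality, $|E_NU_i-EU_i|\le cs_i+2Ht/(cN)$ with probability at least $1-2e^{-t}$. Take a union bound and integrate. The last claim is the case $H=2$, $s_i=EU_i$, $c=1/2$. $\square$

Fix a stage $j$ and condition on $\hat g_j$. For a probability distribution $\nu$ on $\{\pm(f-\hat g_j):f\in\mathcal F_j\}$, put

$$F_\nu=\sum_g\nu(g)\,g,\qquad Q(\nu)=\sum_g\nu(g)\,E_N[T_jg^2].$$

**Lemma 2.** *Let $v^\circ,b^\circ\in[0,H]$ be functions of one observation with $b^\circ=T_jb^\circ$ and $E[v^\circ\mid Z_j]=E[b^\circ\mid Z_j]$. Let $\phi$ be $\Lambda$-Lipschitz on $[-1,1]$ with $\phi(0)=0$. For $c>0$, the variable*

$$\Xi=\sup_\nu\big\{E_N[(v^\circ-b^\circ)\phi(F_\nu)]-cHQ(\nu)\big\}$$

*is nonnegative, and $E\Xi\lesssim H\kappa$ with a constant that also depends on $c$ and $\Lambda$.*

*Proof.* The point mass at zero shows that $\Xi\ge0$. By the last part of Lemma 1, replacing $Q(\nu)$ by $EQ(\nu)/2$ costs $O(H\kappa)$.

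Each $(v^\circ-b^\circ)\phi(F_\nu)$ has mean zero. Symmetrization and contraction therefore bound the remaining expectation by

$$2E\sup_\nu\big\{\Lambda E_N[\sigma(v^\circ-b^\circ)F_\nu]-cH\,EQ(\nu)/4\big\}.$$

This expression is linear in $\nu$, so the supremum is attained at a point mass. For each $g$,

$$E[(v^\circ-b^\circ)^2g^2]\le HE[(v^\circ+b^\circ)g^2]=2HE[b^\circ g^2]\le2H^2E[T_jg^2].$$

Lemma 1 completes the proof. $\square$

### A.2 Proof of Theorem 1

#### A.2.1 Algorithm 1

Put $T_0=1$. We use two properties of the chain.

(i) There are functions $\rho_j(Z_j)\ge0$ with $E[T_j\rho_j\mid Z_j]=E[T_{j-1}\mid Z_j]$ and $\|T_j\rho_j\|_{q_j}\le L$, where $q_1\ge\dots\ge q_J$.

(ii) The event $T_j=1$ determines $T_1,\dots,T_{j-1}$.

For mediation, take $\rho_1=w$ and $\rho_2=p_0(Z)/p_1(Z)$, which is at most $\alpha$. We prove that (i) and (ii) give an expected error $\lesssim n^{-1/2}+u_0$.

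**Pilot estimates.** The least squares bound, Jensen's inequality, (i), and (3) give, for $j<J$,

$$E[T_j(\hat g_j-g_j)^2]\lesssim\kappa+E[T_j(\hat g_{j+1}-g_{j+1})^2]\lesssim\kappa+\big(E[T_{j+1}(\hat g_{j+1}-g_{j+1})^2]\big)^{A_{j+1}}.$$

For $j=J$ the bound is $O(\kappa)$. By backward induction,

$$E[T_j(\hat g_j-g_j)^2]\lesssim u_j. \tag{5}$$

**Existence of good weights.** Fix $j$ and put

$$\beta=\beta_{j-1},\qquad K=(2L)^{j-1},\qquad H=Lu_j^{A_j-1}=Lu_{j-1}/u_j.$$

Let $v^\circ=T_{j-1}1\{\rho_j\le H\}$ and $b^\circ=T_j\rho_j1\{\rho_j\le H\}$. By (3), $E[T_{j-1}-v^\circ]\le Lu_{j-1}$. Also $H\kappa\le Lu_{j-1}$.

Apply Lemma 2 with $\phi(t)=|t|^{1/\beta}$ and $c=1/(KL)$. Simultaneously for all $\nu$,

$$E_N[T_{j-1}|F_\nu|^{1/\beta}]\le E_N[b^\circ|F_\nu|^{1/\beta}]+u_{j-1}\Big\{\frac{Q(\nu)}{Ku_j}+\Xi'\Big\},$$

where $\Xi'\ge0$ and $E\Xi'\lesssim1$.

The vector $a_{j-1}$ is supported on $T_{j-1}=1$ and satisfies $\|a_{j-1}\|_{r_{j-1},N}\le K$. We use Hölder's inequality twice, together with $(s+t)^\beta\le s^\beta+t^\beta$, $t^\beta\le1+t$, and $u_{j-1}^\beta=u_0$. This gives

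$$
\begin{aligned}
E_N[a_{j-1}F_\nu]&\le K\big(E_N[T_{j-1}|F_\nu|^{1/\beta}]\big)^\beta\\
&\le R\,\|T_jF_\nu\|_{1/\beta_j,N}+\frac{u_0}{u_j}Q(\nu)+Ku_0(1+\Xi'),
\end{aligned}
$$

with $R=K\|b^\circ\|_{q_j,N}^\beta$. This bound holds however $a_{j-1}$ depends on the data.

Now minimize over vectors $a$ supported on $T_j=1$ with $\|a\|_{r_j,N}\le R$. The exponents $r_j$ and $1/\beta_j$ are conjugate, so the minimax theorem for bilinear functions on compact convex sets gives

$$
\begin{aligned}
\min_a\mathrm{Imb}_j(a)&=\max_\nu\Big\{E_N[a_{j-1}F_\nu]-R\|T_jF_\nu\|_{1/\beta_j,N}-\frac{u_0}{u_j}Q(\nu)\Big\}\\
&\le Ku_0(1+\Xi').
\end{aligned}\tag{6}
$$

Suppose $j<J$. The minimizer in (6) is feasible in Algorithm 1 whenever $\|b^\circ\|_{q_j,N}\le2L$. This always holds if $q_j=\infty$. Otherwise $A_J<1$, and $(b^\circ/L)^{q_j}$ lies in $[0,1/u_j]$ with mean at most one. Chernoff's inequality bounds the failure probability by $\exp(-Nu_j/3)$. This is $O(n^{-1/2})$, because $Nu_j\gtrsim n^{1-A_J}$. Since always $\mathrm{Imb}_j(a_j)\le\mathrm{Imb}_j(0)\le1$, we get $E\,\mathrm{Imb}_j(a_j)\lesssim n^{-1/2}+u_0$.

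For $j=J$, compare $a_J$ with the minimizer in (6), using $ER\lesssim1$. In both cases, (4) and $N^{-\beta_j}\lesssim u_0$ yield

$$E\big[\mathrm{Imb}_j(a_j)+N^{-1/2}\|a_j\|_{2,N}\big]\lesssim n^{-1/2}+u_0. \tag{7}$$

**The estimation error.** The error equals

$$(E_Ng_1-Eg_1)+\sum_jE_N[a_j(g_{j+1}-g_j)]+\sum_jE_N[(a_{j-1}-a_j)(\hat g_j-g_j)]. \tag{8}$$

The first term has expected absolute value at most $N^{-1/2}$.

Given the pilots and the values of $(Z_j,T_1,\dots,T_j)$ in the last part, $a_j$ is fixed. By (ii), the summands $a_j(g_{j+1}-g_j)$ are then independent with mean zero. Their average thus contributes at most $N^{-1/2}E\|a_j\|_{2,N}$.

For the last sum, choose $f\in\mathcal F_j$ within $n^{-2}$ of $g_j$. The $j$th term is at most

$$\mathrm{Imb}_j(a_j)+\frac{u_0}{u_j}E_N[T_j(f-\hat g_j)^2]+n^{-2}\big(\|a_{j-1}\|_{2,N}+\|a_j\|_{2,N}\big)$$

in absolute value. By (5) and (7), the total is $\lesssim n^{-1/2}+u_0$ in expectation. Here $u_0=\kappa^{AB}$ for $\Psi_{10}$ and $u_0=\kappa^A$ for $\Psi_{00}$.

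#### A.2.2 Algorithm 2

Condition on part 1, and let $H$ be as in Algorithm 2. Put

$$h_j=h(\pi_j^*,\hat\pi_j),\qquad \eta=Eh_1+Eh_2,\qquad \Gamma=H(\varepsilon+\eta).$$

The mean of $\Gamma$ over part 1 is $O(\varepsilon^{\bar A})$. When $j$ is clear, write $h_\pi=h(\pi,\hat\pi_j)$.

**Hellinger inequalities.** For $\pi,\pi'\in[0,1]$, and equally for their complements,

$$\pi\le2\pi'+2h(\pi,\pi'),\qquad \pi\ge4\pi'\ \Rightarrow\ \pi\le4h(\pi,\pi'). \tag{9}$$

Factoring a difference of squares gives $|\pi-\hat\pi_j|\le3\sqrt{\hat v_jh_\pi}+h_\pi$. Hence, for $|c|\le1$,

$$|c|\,|\pi-\hat\pi_j|\le\hat v_jc^2+4h_\pi. \tag{10}$$

Taking $c=1$ and $c=s_{j\pi}/2$ gives

$$|\pi-\hat\pi_j-\hat v_js_{j\pi}|\le4h_\pi,\qquad \hat v_js_{j\pi}^2\le16h_\pi. \tag{11}$$

**The trimmed weights.** On $\{\hat w>4w\}$, (9) gives $\pi_1^*\le4h_1$. Therefore

$$E[I_0\hat w1\{\hat w>4w\}]\le4H\eta. \tag{12}$$

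Applying (9) twice also gives $(1-\pi_2^*)\hat\alpha\le4\pi_2^*\hat w+6Hh_2$. For every $g(Z)\in[0,1]$, it follows that

$$E[I_0\hat wg]\le4E[I_0wg]+4H\eta,\qquad E[I_1\hat\alpha g]\le4E[I_0\hat wg]+6H\eta. \tag{13}$$

Let $(W,\hat W)$ be either $(I_0w,I_0\hat w)$ or, in version (a), $(I_1\alpha,I_1\hat\alpha)$. Use (13) with $g=\hat w/H$ or $g=\hat\alpha/H$, and recall that $E[I_0wg]=E[I_1\alpha g]$. Then

$$E\hat W^2\le16E[W\hat W]+22H^2\eta.$$

Moreover,

$$16W\hat W\le\hat W^2/2+128\min(W,H)^2+16HW1\{W>H\}.$$

The moment bound gives $E\min(W,H)^2\lesssim1+H^2\varepsilon$. With (3), we obtain $E\hat W^2\lesssim1+H\Gamma$, and so

$$N^{-1/2}\|\hat W\|_2\lesssim n^{-1/2}+\Gamma. \tag{14}$$

Next, trimming removes little mass:

$$\Pr(\hat w=0)\lesssim\Gamma,\qquad\text{and in version (a),}\quad E[I_0\hat w1\{\gamma_2=0\}]\lesssim\Gamma. \tag{15}$$

For the first claim, (3) bounds $\Pr(w>H/4)$. If $w\le H/4$ and $\hat w=0$, then $h_1\ge1/H$ by (9).

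For the second claim, (12) and (3) bound the contributions of $\{\hat w>4w\}$ and $\{w+\alpha>H/16\}$. Consider the remaining units with $\hat w>0$ and $\gamma_2=0$. Since $w+\alpha=w/(1-\pi_2^*)$, they satisfy $1-\pi_2^*>4(1-\hat\pi_2)$. By (9),

$$\pi_2^*\hat w\le4(1-\pi_2^*)\alpha\le Hh_2$$

on these units. This proves (15).

**Lemma 3.** *Let $g(Z_j)\in[0,1]$ and $\Gamma'\ge0$. Suppose that, for every $\pi\in\Pi_j$, $|V_\pi|\le H$ and*

$$|EV_\pi-E[c_{j\pi}g]|+EV_\pi^2/H\le208H\,Eh_\pi+\Gamma'. \tag{16}$$

*Then, for the corrections used in Algorithm 2,*

$$E\big|\mathcal C_j(V)-E[\gamma_j(\pi_j^*-\hat\pi_j)g]\big|\lesssim n^{-1/2}+\Gamma+\Gamma'.$$

*Proof.* We have $|c_{j\pi}|\le H$, and $Ec_{j\pi}^2\le16H^2Eh_\pi$ by (11). Apply Lemma 1 on parts 2 and 3. Simultaneously for all $\pi$,

$$|\bar V_\pi-E[c_{j\pi}g]|+|E_N[c_{j\pi}g]-E[c_{j\pi}g]|\le448H\,E_Nh_\pi+\Gamma'+\Xi,$$

where $\Xi\ge0$ and $E\Xi\lesssim H\varepsilon$. The criterion in step 3 is thus at most $\Gamma'+\Xi$ at the vector of values of $g$, and hence also at $\tilde g$.

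Choose $\pi\in\Pi_j$ within $n^{-2}$ of $\pi_j^*$, so that $h_\pi\le2h_j+4n^{-2}$. For this $\pi$,

$$E\big|E_N[c_{j\pi}\tilde g]-E[c_{j\pi}g]\big|\lesssim\Gamma+\Gamma'.$$

By (11), replacing $c_{j\pi}$ with $\gamma_j(\pi_j^*-\hat\pi_j)$ in both terms costs $O(\Gamma)$.

It remains to bound $E_N[\gamma_j(I_0-\pi_j^*)\tilde g]$. The vector $\tilde g$ depends on part 3 only through the values of $Z_j$, so the summands are conditionally independent with mean zero. For $j=1$, their conditional variance is at most $E[(I_0\hat w)^2\mid X]$. For $j=2$, it is at most $E[(I_0\hat w)^2+(I_1\hat\alpha)^2\mid Z]$, because

$$\gamma_2(I_0-\hat\pi_2)=I_0\hat w1\{\gamma_2>0\}-I_1\hat\alpha. \tag{17}$$

Inequality (14) completes the proof. $\square$

**The first-stage correction.** Put $\Theta=E[I_0\hat w\mu]=E[\pi_1^*\hat w\omega]$. The target is

$$E[\omega]=\Theta+E[\gamma_1(\pi_1^*-\hat\pi_1)\omega]+E[1\{\hat w=0\}\omega]. \tag{18}$$

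The last term is $O(\Gamma)$ by (15). In each version, it remains to verify (16) with $g=\omega$ and to bound the error in estimating $\Theta$.

Write $c=c_{1\pi}$ and $S=E[I_0\hat wc^2]$. We have $|c|\le1$ and $c^2\le H\hat v_1s_{1\pi}^2\le16Hh_\pi$. By (9) and (10),

$$S\le32H\,Eh_\pi+2H\eta,\qquad |E[I_0\hat wc\mu]-E[c\omega]|\le16H\,Eh_\pi+4H\eta. \tag{19}$$

**Version (c).** Here $EV_\pi=E[I_0\hat wc\mu]$ and $EV_\pi^2\le HS$, so (19) gives (16) with $\Gamma'\lesssim\Gamma$. The average $E_N[I_0\hat wY]$ is unbiased for $\Theta$, and (14) bounds its error. The total error is $\lesssim n^{-1/2}+\varepsilon^A$ in expectation.

**Version (a).** For $V_\pi=I_1\hat\alpha cY$, (13) gives $EV_\pi^2/H\le4S+6H\eta$. By (17), (15), and (10),

$$|EV_\pi-E[I_0\hat wc\mu]|\le E[\gamma_2\hat v_2c^2]+O(\Gamma)\le2S+O(\Gamma).$$

The last step uses $\gamma_2\hat v_2\le\hat w\hat\pi_2\le2\hat w\pi_2^*+2Hh_2$. With (19), this gives (16), since $16+6\cdot32=208$.

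By (17) and (15),

$$\Theta=E[I_1\hat\alpha Y]+E[\gamma_2(\pi_2^*-\hat\pi_2)\mu]+O(\Gamma).$$

Inequality (14) handles the sample average for the first term. For the second, take $V_\pi=I_1\hat\alpha s_{2\pi}Y$. By (9)–(11),

$$|EV_\pi-E[c_{2\pi}\mu]|\le HE\big[|s_{2\pi}|\,|\pi_2^*-\hat\pi_2|\big]\le16H\,Eh_\pi+4H\eta,$$

$$EV_\pi^2/H\le HE[(1-\pi_2^*)\hat\pi_2s_{2\pi}^2]\le32H\,Eh_\pi+2H\eta.$$

Lemma 3 therefore applies with $j=2$ and $g=\mu$. The total error is $\lesssim n^{-1/2}+\varepsilon^B$ in expectation.

**Version (b).** For $V_\pi=I_0\hat wc\hat\mu$, we have $EV_\pi^2\le HS$ and

$$|EV_\pi-E[I_0\hat wc\mu]|\le S+E[I_0\hat w(\hat\mu-\mu)^2].$$

By (13) and (3), the last term is at most $4L(E[I_1(\hat\mu-\mu)^2])^B+4H\eta$. Thus (16) holds with a $\Gamma'$ whose mean over part 1 is $O(\kappa^B+\varepsilon^A)$.

To bound the criterion that defines $b$, let

$$\chi=1\{\hat w\le4w,\ \alpha\le L\kappa^{B-1}\},\qquad v^\circ=I_0\hat w\chi,\qquad b^\circ=I_1\hat w\rho_2\chi.$$

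Both $v^\circ$ and $b^\circ$ are at most $32L\kappa^{B-1}$, because $\kappa<\varepsilon$ and $B\le A$. They have the same conditional mean given $Z$, and $b^\circ\le4I_1\alpha$. By (12) and (3), $E[I_0\hat w-v^\circ]\lesssim\Gamma+\kappa^B$.

Lemma 2 with $\phi(t)=t$, together with (4), shows that the criterion at $b^\circ$ has mean $\lesssim n^{-1/2}+\Gamma+\kappa^B$. The same bound holds at the minimizer $b$. The error in estimating $\Theta$ is

$$\big(E_N[I_0\hat w\mu]-\Theta\big)+E_N[b(Y-\mu)]+E_N[(I_0\hat w-b)(\hat\mu-\mu)].$$

The first term is bounded by (14), and the other two exactly as in (8). The total error is $\lesssim n^{-1/2}+\kappa^B+\varepsilon^A$ in expectation.

**Combining the cases.** Apart from $n^{-1/2}$, the bounds for $\Psi_{10}$ in the three ranges of $\varepsilon$ are $\varepsilon^B$, $\kappa^B+\varepsilon^A$, and $\kappa^{AB}$. Each is bounded by (1) on its range. The bound for $\Psi_{00}$ is $\min(\kappa,\varepsilon)^A$, which is at most $\min(\kappa,\varepsilon)^B$. This proves Theorem 1. $\square$

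### A.3 Proof of Theorem 2

We use a standard soft-covering argument, see Han and Verdú (1993).

**Lemma 4.** *Let $\tau_1,\dots,\tau_K$ be independent copies of a variable $\tau$, and let all variables take finitely many values. Under $P_k$, let $V$ be drawn from a fixed conditional law given $\tau_k$, with mutual information $\mathcal I$. Under $P_0$, let $V$ have the same marginal law and be independent of all $\tau_k$. There is a numerical $c_0>0$ such that $n\mathcal I\le c_0\log(2K)$ implies*

$$\mathrm{TV}\Big(K^{-1}\sum_{k=1}^KP_k^n,\ P_0^n\Big)\le1/8.$$

*For fixed $n$ and $\mathcal I$, the distance tends to zero as $K\to\infty$.*

*Proof.* Let $\Lambda_k=dP_k^n/dP_0^n$. Under $P_0^n$, given the values of $V$, these ratios are independent with mean one. Truncate them at $\sqrt K$ and bound the conditional variance of the truncated average. This gives

$$\mathrm{TV}\le P_1^n(\Lambda_1>\sqrt K)+\tfrac12K^{-1/4}\le\frac{2(n\mathcal I+1)}{\log K}+\tfrac12K^{-1/4},$$

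where we used $E_1(\log\Lambda_1)_+\le n\mathcal I+1$. This suffices when $\log K\ge64$. For smaller $K$, convexity and Pinsker's inequality give $\mathrm{TV}\le\sqrt{n\mathcal I/2}$. $\square$

For each term of $\ell_n$, we construct two mixtures of laws, indexed by $\sigma=\pm1$. The effect is constant within each mixture, and the two distributions of the sample are within total variation $1/2$. Every estimator then errs by at least half the difference in effects, with probability at least $1/4$, under one of the laws. The theorem follows by choosing the largest term.

Each law is generated sequentially with independent errors, which gives the independence conditions in Assumption 1. We always set $Y=0$ when $D=0$. By symmetry, it suffices to treat $\Delta$, $\theta(0)$, and $\delta(1)$. Below, $c$ is a small numerical constant.

#### A.3.1 The term $\min(\kappa^B,\varepsilon/\log n)^A$

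Put

$$z=\min\{\kappa,(\varepsilon/\log n)^{1/B}\},\qquad m=cz^{AB},\qquad t=\tfrac12z^{B(1-A)},\qquad r=\tfrac14z^{1-B}.$$

Let $K_1=\lfloor e^{n\min(\kappa,\varepsilon)/4}\rfloor$ and $K_2=\lfloor e^{n\varepsilon/4}\rfloor$. If $\varepsilon=\infty$, take $K_2$ as large as needed.

The covariates are independent. They consist of $G\sim\mathrm{Bernoulli}(m)$, uniform signs $\xi_1,\dots,\xi_{K_1}$, and $\tau_1,\dots,\tau_{K_2}\sim\mathrm{Bernoulli}(t)$. For the law $P_{\sigma jk}$, write

$$\xi=\xi_j,\qquad \tau=\tau_k,\qquad \zeta=\xi/4+\sigma/8,\qquad r'=r(1-\sigma\xi/2).$$

Averaging over $\xi$ gives

$$E[\zeta]=\sigma/8,\qquad E[r']=r,\qquad E[r'\zeta]=0. \tag{20}$$

If $G=0$, let $D$ and $M$ be independent fair binary variables. If $G=1$, let $p_0(X)=1/2$ when $\tau=1$ and $p_0(X)=t/(2(1-t))$ when $\tau=0$. Draw the mediator as follows.

| Units with $G=1$ | $\Pr(M=0)$ | $\Pr(M=1)$ | $\Pr(M=2)$ |
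|---|---|---|---|
| $D=0,\ \tau=0$ | $1/2-\zeta/4$ | $1/2+\zeta/4$ | $0$ |
| $D=0,\ \tau=1$ | $1/4+\zeta/4$ | $1/4-\zeta/4$ | $1/2$ |
| $D=1,\ \tau=0$ | $1/2$ | $1/2$ | $0$ |
| $D=1,\ \tau=1$ | $(1-r')/2+r'\zeta$ | $(1-r')/2-r'\zeta$ | $r'$ |

For treated units, let $Y=M$ if $M\le1$, and let $Y\sim\mathrm{Bernoulli}(1/2+\zeta)$ if $M=2$.

**Effects and classes.** The table gives

$$\omega_{10}=1/2+G\zeta/4,\qquad \omega_{11}=1/2,\qquad \omega_{00}=\omega_{01}=0.$$

Thus $\theta(0)$ and $\delta(1)$ each differ by $m/16$ between the two signs.

No outcome regression depends on $k$. Outcome classes of size $2K_1+2\le e^{n\kappa}$ therefore suffice. Propensity classes of size $2K_1K_2\le e^{n\varepsilon}$ suffice as well.

**Overlap.** Given $X$, both treatment groups have the same mediator support, so $p_d(Z)>0$. By Bayes' rule,

$$\alpha_d=w_d\,\frac{\Pr(M\mid D=1-d,X)}{\Pr(M\mid D=d,X)}.$$

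Every nonzero table entry other than $r'$ exceeds $1/8$, and $w_1\le2$.

The variable $I_0w_0$ is at most 2, except on an event of probability at most $z^B$, where it is at most $2/t$. Hence $\|I_0w_0\|_{q_1}\le6$. Since $\alpha_0\le8w_0$, we also have $\|I_0\alpha_0\|_{q_2}\le48$.

The variable $I_1\alpha_1$ is at most 16, except on $\{D=1,M=2\}$. That event has probability at most $z$, and there $\alpha_1\le2/r$. Hence $\|I_1\alpha_1\|_{q_2}\le24$, and Assumption 2 holds.

**Hiding $k$.** The variable $\tau$ affects the other data only when $G=1$. Its mutual information with them is therefore at most $m$ times its entropy, which gives the bound $mt\log(e/t)$. Since $z^B\ge2/(n\log n)$,

$$mt\log(e/t)=O(cz^B\log n)=O(c\varepsilon).$$

By Lemma 4, the mixture over $k$ is within $1/8$ of $P_{\sigma j}^n$. Here $P_{\sigma j}$ is the law in which $\tau$ is unobserved and independent of all covariates.

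**Hiding $j$.** Under $P_{\sigma j}$, each value of $\tau$ accounts for half of the controls with $G=1$. Their mediator distribution is $(3/8,3/8,1/4)$, which is free of $\xi$ and $\sigma$.

The remaining dependence on $\xi$ arises on $\{G=1,D=1,\tau=1\}$, an event of probability $mt/2$ for either value of $\xi$. On this event, (20) shows that the average law of $(M,Y)$ puts mass $r/2$ on each of $(2,0)$ and $(2,1)$. It puts mass $(1-r)/2$ on each of $(0,0)$ and $(1,1)$. This law is free of $\sigma$.

Each conditional probability given $\xi$ differs from its average by $O(r)$, so the chi-square divergence is $O(r)$. The mutual information between $\xi$ and the other data is thus $O(mtr)=O(cz)$. Since $z\le\min(\kappa,\varepsilon)$, Lemma 4 applies again.

Both mixtures are therefore within $1/4$ of a common law, as required.

#### A.3.2 The remaining terms

**The term $\min(\kappa,\varepsilon)^B$.** Take $z=\min(\kappa,\varepsilon)$, $m=cz^B$, and $r=z^{1-B}/4$, and omit the $\tau_k$. Let $D$ be a fair coin. When $G=1$, give controls the mediator distribution $(1/4,1/4,1/2)$ and treated units the last row of the table.

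Then $\omega_{10}=1/2+G\zeta/2$ and $\omega_{11}=1/2$, so the natural effects differ by $m/8$. The class sizes and overlap bounds above still hold. The mutual information for $\xi$ is $O(mr)=O(cz)$, and Lemma 4 applies.

**The term $n^{-1/2}$.** Let $D$ be a fair coin and $M\sim\mathrm{Bernoulli}(1/4+D/2)$. Let $Y$ be Bernoulli with mean $DM(1/2+c\sigma/\sqrt n)$. All three effects differ by a multiple of $n^{-1/2}$, and the two sample distributions have Kullback–Leibler divergence $O(c^2)$. The weights are at most 6, and classes of size $5<e^2$ suffice.

**The term $\min(\kappa,\varepsilon)^A$ for $\Delta$.** Use the construction in Appendix A.4 with $J=1$, a constant mediator, and $\min(\kappa,\varepsilon)$ in place of $\kappa$. There $\alpha_d=w_d$, $w_0\le2$, and $\|I_1w_1\|_{q_1}\le16$. Classes of size $2K_1+1$ suffice. This proves Theorem 2. $\square$

### A.4 Proof of Theorem 3

**Upper bound.** Take $\rho_j=1/e_j$. Then $T_j\rho_j\le W_j$, so properties (i) and (ii) of Appendix A.2.1 hold. That argument gives the stated bound.

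**Lower bound.** The term $n^{-1/2}$ follows from fair treatments and an independent $\mathrm{Bernoulli}(1/2+c\sigma/\sqrt n)$ outcome.

For the term $u_0=\kappa^{A_1\cdots A_J}$, include $K_1=\lfloor e^{n\kappa/4}\rfloor$ uniform signs among the baseline covariates. Define $\xi$, $\zeta$, and $r'$ as before, now with $r=u_J/(4u_{J-1})$.

Before period $j$, each unit has an observed state $S_j\in\{0,1,2\}$. Initially $S_1=2$ with probability $cu_0$, and $S_1=0$ otherwise. For $j<J$, the history also receives $K$ new independent $\mathrm{Bernoulli}(t_j)$ covariates, where $t_j=u_j/(2u_{j-1})$. One of them, with unknown index, is the type $\tau^{(j)}$. The dynamics are as follows.

- An untreated unit moves to state 0. If $D_J=0$, then $Y=0$.
- In states 0 and 1, treatment is a fair coin and treated units keep their state. If $D_J=1$, their outcome is $S_J$.
- In state 2 at period $j<J$, the treatment probability is $1/2$ if $\tau^{(j)}=1$ and $t_j/(2(1-t_j))$ otherwise. A treated unit draws $S_{j+1}$ from the first or second row of the table in Appendix A.3.1, according to its type, with $4^{j+1-J}\zeta$ in place of $\zeta$.
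- In state 2 at period $J$, the treatment probability is $r'$. A treated unit has $Y\sim\mathrm{Bernoulli}(1/2+\zeta)$.

Backward induction gives $g_j=S_j$ if $S_j\le1$, and $g_j=1/2+4^{j-J}\zeta$ if $S_j=2$. Classes of size $2K_1$ therefore suffice. The targets for $\sigma=\pm1$ differ by $c\,4^{-J}u_0$.

To verify (2), note that $\Pr(S_j=2)\le cu_{j-1}$ by induction. Along a treated history, every factor $1/e_i$ equals 2, with at most one exception. An exception at period $i$ has probability at most $u_i$ and size at most $8u_{i-1}/u_i=8u_i^{-1/q_i}$. Since $q_j\le q_i$ for $i\le j$,

$$\|W_j\|_{q_j}\le2^j+j2^{j+2}\le L.$$

Finally, mix uniformly over all unknown indices. For large $K$, applying Lemma 4 successively makes all types unobserved, at a total variation cost of at most $1/8$. The transition of treated units from state 2 then has law $(3/8,3/8,1/4)$ at every period $j<J$.

Only $(D_J,Y)$ on $\{S_J=2\}$ still depends on $\xi$. The mutual information is $O(cu_{J-1}r)=O(c\kappa)$, and the law averaged over $\xi$ is free of $\sigma$ by (20). A last application of Lemma 4 puts both mixtures within $1/4$ of a common law. This proves Theorem 3. $\square$
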